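\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{\widehat b}
\newcommand{\hD}{\widehat D}

\title{Nested Reference-Null Calibration without a Pivot\\ with Applications to Sequential Permutation Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reference-null calibration computes a sequential rejection boundary from null trajectories. Simulating them requires a known or pivotal null law. We remove this requirement for exchangeability, and for every null with a transitive sufficient statistic whose conditional law can be sampled. Given any detector and any alpha-spending sequence, our procedure redraws the entire boundary at each time from two nested layers of resamples of the data seen so far. Its false-alarm probability by any time is at most the cumulative spending. The number of resamples is polynomial in the current time and in the reciprocals of the spending increments and of a slack parameter. With high probability, the procedure stops no later than any given boundary whose conditional first-passage probabilities stay slightly below the increments on all but a polynomially small fraction of subsamples of the data. These results need no regularity of the detector. In contrast, two natural one-layer procedures can have false-alarm probability arbitrarily close to one. We apply the theory to slightly randomized CUSUM and kernel detectors with Lipschitz features on a cube, monitored over a polynomial horizon after a growing burn-in. Under the null and under local changes, the procedure then keeps pace with an oracle that knows the null law and spends slightly less.
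\end{abstract}

\noindent\textbf{Keywords:} reference-null calibration; composite null; exchangeability; alpha spending; permutation tests; anytime-valid inference; change detection.

\section{Introduction}

A sequential test consists of a detector, which summarizes the evidence collected so far, and a boundary, which says how much evidence is enough. When the detector is an e-process, Ville's inequality supplies the boundary $1/\alpha$ \citep{ramdas2023}. This boundary can leave much of the error budget unspent, and it does not apply to detectors that are not e-processes.

Simulation offers an alternative. \citet{ding2026} calibrate a multiple of a fixed boundary template from independent null trajectories over a finite horizon. \citet{delapena2026} use null simulation to certify thresholds for test supermartingales over an infinite horizon. Both methods need access to the null law of the detector. Ding et al.\ obtain it for conformal martingales, whose null law is pivotal. They list composite nulls without a pivotal reduction, and adaptive boundary shapes, as open directions. This paper addresses the two together.

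The main example is exchangeability. Conformal martingales test this null through one $p$-value per observation \citep{vovk2021}, and suitable versions have first-order optimal delay for a fixed change \citep{bhattacharyya2026}. They do not provide a boundary for a detector chosen by the user, such as a kernel scan or a classifier retrained online. At a fixed sample size, a permutation test calibrates any such statistic. In sequential use, the collection of observations to be permuted keeps changing. \citet{koning} identifies this difficulty for e-processes, and \citet{ramdas2022} suggest reverse filtrations as a possible route to tests of exchangeability.

Several lines of work combine resampling with the alpha-spending approach of \citet{lan1983}. Exact methods for treatment comparisons use randomization distributions built stage by stage \citep{mehta1994,plamadeala2012}. A change detector, however, must exchange early observations with late ones. Sequential bootstrap methods do this, with asymptotic guarantees for particular statistics \citep{kirch2008}. Closest to our problem, \citet{chen2016} define data-dependent control limits through a permutation law conditioned on the absence of earlier alarms. To carry out such a recursion exactly, one must know the earlier limits that each permuted sequence would itself have produced. For a general detector this involves all $2^t$ subsamples of the first $t$ observations. A Bonferroni correction avoids the recursion, but over $T$ looks it can spend as little as $\alpha/T$. The sequential Monte Carlo tests of \citet{fischer2024} solve a different problem, in which the data are fixed and the resamples arrive over time.

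We show that two layers of resampling suffice. At time $t$ we draw subsamples of every earlier size and random orderings of each subsample. We then compute the lowest boundary that respects the spending sequence on all sampled subsamples. The whole boundary is discarded and redrawn at time $t+1$. Our contributions are as follows.

\begin{enumerate}
\item We prove a maximal inequality for boundaries that are redrawn at every time from a transitive sufficient statistic (Theorem~\ref{thm:max}). It gives finite-sample validity of the nested procedure for every detector, over a finite or infinite horizon, with polynomially many resamples (Theorem~\ref{thm:valid}). The two natural one-layer shortcuts are invalid (Proposition~\ref{prop:fail}).

\item We prove an oracle inequality for every detector and every data sequence (Theorem~\ref{thm:oracle}). With high probability the calibrated boundary lies below any given boundary that spends slightly less than allowed at each step on almost all subsamples. To our knowledge, no earlier valid procedure of polynomial cost has this guarantee.

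\item We compare calibration from the data with an oracle that knows the null law. Suppose that some rule respecting the conditional spending constraints reproduces the oracle. Then ours keeps pace with it, given a small slack in the spending, with the error probability multiplied by a polynomial factor (Corollary~\ref{cor:any}). A second procedure removes that factor by waiting for scheduled looks (Theorem~\ref{thm:looks}). We verify the oracle property directly for randomized CUSUM-type detectors on a cube (Theorem~\ref{thm:cusum}).
\end{enumerate}

The two-layer design is reminiscent of the double bootstrap \citep{beran1988}. The outer layer uses the rank argument of conformal prediction \citep{vovk2005} and of constraint sampling \citep{calafiore2005}. The new step is Theorem~\ref{thm:max}, which lets all the redrawn boundaries share one error budget.

Section~\ref{sec:setting} gives the setting and the maximal inequality. Section~\ref{sec:nested} presents the procedure, Section~\ref{sec:power} studies its power and delay, and Section~\ref{sec:conclusion} discusses its limitations. All proofs are in Appendix~\ref{app}.

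\section{Reference-Null Calibration for Composite Nulls}\label{sec:setting}

\subsection{The lowest boundary: illustrative results}

Observations $X_1,X_2,\ldots$ take values in a standard Borel space. Monitoring begins at a fixed time $m\ge1$, and the time indices $s,t,u$ are always at least $m$. If the horizon is finite, they are also at most the horizon.

A \emph{detector} is any sequence of real statistics $Z_t=z_t(X_{1:t},U)$, where $U$ is an optional random seed independent of the data. A \emph{boundary} is a sequence $b=(b_t)$ in $[-\infty,\infty]$, and its crossing time is
\[
D_b:=\inf\{t:Z_t>b_t\}.
\]
A \emph{spending sequence} consists of numbers $\alpha_t>0$ with sum $\alpha<1$. Write $A_t:=\sum_{s\le t}\alpha_s$ and $\underline\alpha_t:=\min_{s\le t}\alpha_s$.

When the candidate null laws are given, the spending sequence determines a best boundary shape. This is the recursion of \citet{lan1983}, applied to a family of laws.

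\begin{lemma}[Lowest feasible boundary]\label{lem:low}
For each $s$, let $\mathcal M_s$ be a nonempty family of laws of $(Z_m,\ldots,Z_s)$. Call $b$ feasible if $\mu(D_b=s)\le\alpha_s$ for all $s$ and all $\mu\in\mathcal M_s$. Then
\[
b^\star_s:=\inf\Big\{c:\ \sup_{\mu\in\mathcal M_s}\mu\big(Z_u\le b^\star_u\text{ for all }u<s,\ Z_s>c\big)\le\alpha_s\Big\}
\]
defines a feasible boundary, and $b^\star\le b$ coordinatewise for every feasible $b$.
\end{lemma}

For a large composite null, $b^\star$ is driven by laws unrelated to the observed data and may be infinite. We therefore calibrate conditionally.

\begin{assumption}[Conditional reference trajectories]\label{ass}
There are statistics $V_t=v_t(X_{1:t})$ and known kernels $R_t$, from which we can sample, such that under every null law $P$,
\[
P(X_{1:t}\in\cdot\mid V_t,V_{t+1},\ldots)=R_t(V_t,\cdot)\quad\text{for all }t.
\]
\end{assumption}

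This says that $(V_t)$ is sufficient and transitive \citep{bahadur1954}. It is in force throughout the paper. Under exchangeability, $V_t$ is the multiset of the first $t$ observations and $R_t$ orders it uniformly at random. For i.i.d.\ observations from an exponential family, $V_t$ is the sum of the natural statistics. For a finite Markov chain with unknown transition matrix, $V_t$ consists of the initial state and the transition counts.

A \emph{reference trajectory given $V_s=v$} is obtained by running the detector, with a fresh seed, on a draw from $R_s(v,\cdot)$. Let $\mu_s(v)$ be its law. The conditional first-passage probability of a boundary is
\[
f_s(b;v):=\mu_s(v)(D_b=s).
\]
It depends on $b$ only through $b_m,\ldots,b_s$.

\subsection{Failure of one-layer recalibration}

There are two natural ways to use the laws $\mu_t(V_t)$.
\begin{itemize}
\item The \emph{frozen} rule keeps the thresholds $b_m,\ldots,b_{t-1}$ already used. It takes the lowest $b_t$ with $f_t(b;V_t)\le\alpha_t$ and stops if $Z_t>b_t$.
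\item The \emph{recomputed} rule applies Lemma~\ref{lem:low} afresh at time $t$ to the marginals of the single law $\mu_t(V_t)$. It stops if $Z_t$ exceeds the last entry of the resulting boundary.
\end{itemize}
Both are valid for a pivotal detector. In general neither is, even when all permutation probabilities are computed exactly.

\begin{proposition}[Invalidity of the one-layer rules]\label{prop:fail}
Fix $\alpha,\eta\in(0,1)$, and let $V_t$ be the multiset of observations. For each of the two rules there are a finite monitoring interval, a detector, and a spending sequence of total $\alpha$ such that the rule stops with probability at least $1-\eta$ on independent fair coin tosses.
\end{proposition}

The frozen rule fails because its earlier thresholds reveal the order of the data. The recomputed rule fails because different times can spend the same increment $\alpha_s$ on different events.

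\subsection{A maximal inequality for redrawn boundaries}

The next result identifies what a redrawn boundary must satisfy.

\begin{theorem}[Maximal inequality]\label{thm:max}
Let $\omega$ be independent of the data and of $U$. For each $t\le T<\infty$, let $b^{(t)}=(b^{(t)}_m,\ldots,b^{(t)}_t)$ be any measurable function of $(V_t,\omega)$. Under every null law,
\[
P\big(Z_s>b^{(t)}_s\text{ for some }s\le t\le T\big)
\le\sum_{s\le T}\E\Big[\max_{s\le t\le T}f_s\big(b^{(t)};V_s\big)\Big].
\]
\end{theorem}

\begin{remark}
A union bound would give a sum over $t$ in place of the maximum. By the theorem, any number of redrawn boundaries can share the increment $\alpha_s$, provided each respects it conditionally on the earlier statistic $V_s$. The boundary $b^{(t)}$ may not use $V_s$. However, the law of $V_s$ given $V_t$ can be sampled, so the constraint can be imposed on simulated copies of $V_s$.
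\end{remark}

\section{Nested Reference-Null Calibration}\label{sec:nested}

Fix a slack $\eps\in(0,1/3)$ and a Monte Carlo tolerance $\delta\in(0,1)$. Set
\begin{equation}\label{eq:sizes}
K_t:=\Big\lceil\frac{2t}{\eps\alpha_t}\Big\rceil,\qquad
r_t:=\Big\lceil\frac{8}{\eps^2}\log\frac{tK_t}{\delta}\Big\rceil,\qquad
n_{s,t}:=\Big\lceil\frac{r_t}{(1-\eps)\alpha_s}\Big\rceil .
\end{equation}
Algorithm~\ref{alg} gives the procedure. Every draw uses fresh randomness. Under exchangeability, an outer draw is a uniformly chosen subsample of size $s$ from the first $t$ observations, and the inner draws are random orderings of that subsample. We regard $\hb^{(t)}$ as defined for every $t$, even after the algorithm has stopped.

\begin{algorithm}[ht]
\caption{Nested reference-null calibration}\label{alg}
\begin{algorithmic}[1]
\Require Detector, spending sequence $(\alpha_t)$, and the sizes in \eqref{eq:sizes}.
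\For{$t=m,m+1,\ldots$}
  \State Compute $V_t$ and $Z_t$ from the observed data.
  \For{$s=m,\ldots,t$}
    \For{$k=1,\ldots,K_t$}
      \State Draw $X'_{1:t}\sim R_t(V_t,\cdot)$ and set $V'\gets v_s(X'_{1:s})$. \Comment{outer layer}
      \State Draw $n_{s,t}$ independent trajectories from $\mu_s(V')$. \Comment{inner layer}
      \State Discard those that exceed $\hb^{(t)}_u$ at some time $u<s$.
      \State $c_k\gets$ the $r_t$-th largest remaining value at time $s$, or $-\infty$ if there is none.
    \EndFor
    \State $\hb^{(t)}_s\gets\max_k c_k$.
  \EndFor
  \If{$Z_t>\hb^{(t)}_t$} \State \Return $\hD\gets t$. \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Finite-sample validity and cost]\label{thm:valid}
For every detector, every null law $P$ and every $T$,
\[
P(\hD\le T)\le A_T .
\]
In particular, $P(\hD<\infty)\le\alpha$. The probability includes the Monte Carlo randomness. The number of sequences simulated at time $t$ is
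\[
O\Big(\frac{t^2}{\eps^3\underline\alpha_t^{2}}\log\frac{t}{\eps\delta\underline\alpha_t}\Big).
\]
\end{theorem}

\begin{remark}
The procedure needs no external null sample, boundary template or horizon. For $\alpha_t\propto t^{-2}$ it monitors indefinitely at a cost polynomial in $t$. The tolerance $\delta$ plays no role in validity.
\end{remark}

\section{Power and Detection-Delay Analysis}\label{sec:power}

We compare stopping times on the same data. A bound on the probability of $\{\hD>D_b\}$ controls the loss of power at all deadlines at once, and hence the whole distribution of the detection delay.

\subsection{A pathwise oracle inequality}

For a boundary $b$ and $s\le t$, define
\[
\rho_{s,t}(b;v):=R_t\big(v,\{x_{1:t}:\ f_s(b;v_s(x_{1:s}))>(1-2\eps)\alpha_s\}\big).
\]
Under exchangeability, this is the fraction of size-$s$ subsamples of the data on which $b$ spends more than $(1-2\eps)\alpha_s$ at time $s$.

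\begin{theorem}[Pathwise oracle inequality]\label{thm:oracle}
Fix any detector, boundary $b$, time $t$ and data $x_{1:t}$. Over the Monte Carlo randomness,
\[
\mathbb P\big(\hb^{(t)}_s\le b_s\text{ for all }s\le t\big)
\ge1-\delta-K_t\sum_{s\le t}\rho_{s,t}\big(b;v_t(x_{1:t})\big).
\]
If the data and the seed give $D_b=t$, the right-hand side is also a lower bound on the probability that $\hD\le D_b$.
\end{theorem}

\begin{remark}
The data may come from any alternative. The competitor $b$ may be chosen with knowledge of the data-generating law, and it need not be valid for the whole null. Only its behavior on subsamples of the observed data matters.

The detector may also be standardized using $V_t$. For example, let $Z_t$ be minus a fixed-time permutation $p$-value, so that boundaries correspond to sequences of nominal levels. The Bonferroni levels $(1-2\eps)\alpha_t$ have $\rho_{s,t}=0$, so they are matched with probability at least $1-\delta$. The same holds for any larger nominal levels that respect the reduced spending on all subsamples.
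\end{remark}

\begin{remark}[Why the competitor is constrained at each step]
Theorem~\ref{thm:valid} bounds cumulative spending, whereas the competitor must respect each increment. A cumulative constraint on competitors would be too weak. Let the $Z_t$ be independent and uniform, and let $\alpha_t=\alpha/T$ for $1\le t\le T$. For each $t$, the boundary that spends $A_t$ at time $t$ and nothing elsewhere obeys the cumulative bound. A rule that stops no later than all these boundaries has size at least $1-\prod_{t\le T}(1-A_t)$, which tends to one.
\end{remark}

\subsection{Comparison with arbitrary valid procedures}

Fix a null law $P$ and a boundary $b$, for instance one calibrated under $P$. Consider any stopping rule $D'$ that respects each increment conditionally on $V_s$. Under exchangeability, this means that it does so for every exchangeable law of the first $s$ observations. The rule $D'$ may be tailored to $P$ and may use unlimited computation. Its error in reproducing $b$ is
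\[
\gamma:=P(D_b\le T,\ D'\ne D_b).
\]

\begin{corollary}[Real-time comparison]\label{cor:any}
If $P(D'=s\mid V_s)\le(1-3\eps)\alpha_s$ almost surely for all $s\le T$, then
\[
P(D_b\le T,\ \hD>D_b)\le\delta+\frac{3T^2}{\eps^2\underline\alpha_T^{2}}\,\gamma .
\]
\end{corollary}

The polynomial factor disappears if the oracle spends its budget exactly and alarms may wait for scheduled looks. Fix $m-1=t_0<t_1<\cdots<t_J=T$ and $N\ge1$. At time $t_j$, pool the observed trajectory with $N-1$ independent draws from $\mu_{t_j}(V_{t_j})$. For $s=m,\ldots,t_j$ in turn, remove the $\lfloor N\alpha_s\rfloor$ remaining trajectories with the largest values at time $s$, breaking ties at random. Stop if the observed trajectory is removed at a step in $(t_{j-1},t_j]$. Call this rule $\widetilde D$. The successive removal is that of Tukey's statistically equivalent blocks \citep{tukey1947}.

\begin{theorem}[Comparison at scheduled looks]\label{thm:looks}
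Under every null law, $P(\widetilde D\le t)\le A_t$ for all $t$. Suppose further that $P(D_b=s)=\alpha_s$ and $P(D'=s\mid V_s)\le\alpha_s$ almost surely for all $s\le T$. Let $D_b^+$ be the first look at or after $D_b$, or $\infty$ if there is none. Then
\[
P(\widetilde D\ne D_b^+)\le2J\big(2\gamma+\sqrt{T/N}+T/N\big).
\]
\end{theorem}

Thus, along any sequence of problems in which some such $D'$ has $\gamma\to0$, we can let $J\to\infty$ slowly and reproduce the oracle up to the next look.

\subsection{CUSUM and kernel detectors}

We now bound $\rho_{s,t}$ for a class of detectors that are in general not pivotal. The null is exchangeability. Observations lie in $[0,1]^p$ with the supremum metric, and $W_2$ is the corresponding Wasserstein distance. Fix $C\ge1$ and a $C$-Lipschitz map $\phi$ from $[0,1]^p$ into a separable Hilbert space. Define
\[
B_{k,t}(x):=\sum_{i=1}^k\phi(x_i)-\frac kt\sum_{i=1}^t\phi(x_i).
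\]
Let $h_t$ be real functions satisfying
\begin{equation}\label{eq:lip}
|h_t(x)-h_t(y)|\le t^{-1/2}\max_{1\le k\le t}\|B_{k,t}(x)-B_{k,t}(y)\|.
\end{equation}
One example is $h_t=t^{-1/2}\max_k\|B_{k,t}\|$. This is the multivariate CUSUM statistic when $\phi$ is the identity, and a weighted maximum mean discrepancy scan when $\phi$ is a Gaussian kernel feature map. Another example is the logarithm of a restart mixture,
\[
h_t=\log\sum_{k=1}^t\pi_k\int\exp\big\{t^{-1/2}\langle\theta,B_{k,t}\rangle-\psi_{k,t}(\theta)\big\}\,\Pi(d\theta),
\]
with positive weights $\pi_k$, bounded functions $\psi_{k,t}$ and a prior $\Pi$ on the unit ball.

Put $\kappa:=1/(2p+6)$ and $\sigma:=m^{-\kappa/3}$. We monitor
\begin{equation}\label{eq:jitter}
Z_t:=h_t(X_{1:t})+\sigma(\xi_t-\xi_0),
\end{equation}
where the $\xi_i$ are independent standard exponential variables. Over a horizon polynomial in $m$, the perturbation is uniformly $O_P(\sigma\log m)=o_P(1)$. It makes first-passage probabilities stable, as in the sparse vector technique \citep{dwork2014}.

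For a law $F$ on $[0,1]^p$, let $b^F$ be the lowest boundary for \eqref{eq:jitter} with increments $(1-3\eps)\alpha_t$ under i.i.d.\ sampling from $F$. It is the boundary that unlimited reference data from $F$ would give. Write $D_F:=D_{b^F}$.

\begin{theorem}[Oracle calibration without reference data]\label{thm:cusum}
Assume \eqref{eq:lip} and \eqref{eq:jitter}, with horizon $T\le m^C$ and $\underline\alpha_T\ge m^{-C}$. Let $a>0$. The following hold as $m\to\infty$, with constants depending only on $(a,p,C,\eps)$.
\begin{enumerate}
\item[(i)] Let $t\le T$, and let $x_{1:t}$ be any data whose empirical law $F_t$ satisfies $W_2(F_t,F)\le Cm^{-\kappa}$. Then $\hb^{(t)}_s\le b^F_s$ for all $s\le t$ with probability at least $1-\delta-O(m^{-a})$.
\item[(ii)] Let the observations be independent, with law $F$ up to time $\tau$ and law $G$ afterwards. If $n\le T$ and $n^{-1}(n-\tau)_+W_2^2(F,G)\le m^{-2\kappa}$, then
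\[
\mathbb P(D_F\le n,\ \hD>D_F)\le\delta\,\mathbb P(D_F\le n)+O(m^{-a}).
\]
\item[(iii)] Under i.i.d.\ sampling from any $F$, for all $t\le T$,
\[
(1-\delta)(1-3\eps)A_t-O(m^{-a})\le\mathbb P(\hD\le t)\le A_t .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) covers the whole horizon for local changes with $W_2(F,G)\le m^{-\kappa}$. For a change of any size at $\tau\ge m$, it covers delays up to $\tau m^{-2\kappa}$, which is of larger order than $\sqrt\tau$. Part (iii) shows that almost the entire budget is spent on schedule, uniformly over $F$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under a transitive sufficient statistic, the observed data can supply their own reference trajectories and determine the shape of the boundary. Two layers of resampling give finite-sample validity for every detector, together with a pathwise comparison with fixed boundaries.

Three limitations remain. First, the cost is polynomial but high. With equal increments over a horizon $T$, our bound for one update is of order $T^4\log T$ simulated sequences, and we report no numerical experiments. Second, the real-time comparison is informative only when the competitor overspends on a polynomially small fraction of subsamples. Theorem~\ref{thm:looks} avoids this at the price of a delay. We do not know whether a procedure of polynomial cost can avoid both, or can match the full recursion in which every subsample has its own thresholds. Third, the method tests only the conditional laws $R_t$, so it has no power against alternatives that share them.

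\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:low}}

For each $\mu$, the probability in the definition of $b^\star_s$ is nonincreasing and right-continuous in $c$, and it vanishes at $c=\infty$. The infimum is therefore attained, and $b^\star$ is feasible.

Let $b$ be feasible, and suppose that $b^\star_u\le b_u$ for all $u<s$. Then
\[
\{Z_u\le b^\star_u\text{ for all }u<s,\ Z_s>b_s\}\subseteq\{D_b=s\}.
\]
Hence $c=b_s$ satisfies the constraint defining $b^\star_s$, and $b^\star_s\le b_s$. Induction completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}

\emph{Frozen rule.} Take $m=1$, $T\ge2/\alpha$ and $\alpha_T=\alpha/2$, and divide the remaining budget equally. For $s<T$, let $Z_s\in\{0,1\}$ be the parity of $X_1+\cdots+X_s$. Let $Z_T:=\sum_{s<T}Z_s$.

For $s<T$, the value $Z_s$ is a function of $V_s$, so the threshold is either $Z_s$ or $-\infty$. In the second case the rule stops. Suppose it has not stopped before $T$. A reordering that stays below the frozen thresholds has $Z'_s\le Z_s$ for every $s<T$. If also $Z'_T\ge Z_T$, then all these parities agree, and the reordering equals the observed binary sequence. Unless all tosses are equal, this has conditional probability at most $1/T\le\alpha_T$. Thus $b_T\le Z_T-1$. The rule stops with probability at least $1-2^{1-T}$.

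\emph{Recomputed rule.} Fix $J$ and let the integer $N$ tend to infinity. For $1\le j\le J$, set
\[
m:=N^{4J+4},\qquad t_j:=m+N^{4j},\qquad \ell_j:=N^{2j-1}.
\]
Take $T=t_J$ and $\alpha_m=\alpha/2$, and divide the remaining budget equally. Let $W:=X_1+\cdots+X_m$, and let $I_j$ indicate that the fractional part of $W/\ell_j$ is less than $\alpha/4$. Put $Z_t:=Z:=\sum_j2^jI_j$ for all $t$.

A unimodal law on the integers with largest atom $q$ is within $O(q\ell)$ of uniform modulo $\ell$, in total variation. Hence $W$ is asymptotically uniform modulo $\ell_J$. Since $\ell_1=N$ and $\ell_{j+1}=N^2\ell_j$, the $J$ fractional parts converge to independent uniform variables.

Let primes refer to a random reordering of the first $t_j$ tosses. Given $V_{t_j}$, the variables $W$ and $W'$ have the same hypergeometric law, with standard deviation at most $N^{2j}$. With probability tending to one, its largest atom is $O(N^{-2j})$. Therefore $P(I'_j=1\mid V_{t_j})\to\alpha/4$ in probability. For $k>j$ we have $W'-W=o_P(\ell_k)$, so $P(I'_k\ne I_k)\to0$.

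On $\{I_j=1\}$, the inequality $Z'\ge Z$ forces either $I'_j=1$ or $I'_k\ne I_k$ for some $k>j$. Its probability given the data is thus at most $\alpha/4+o_P(1)$. When this is at most $\alpha_m$, the first entry of the boundary computed at $t_j$ is at most $Z-1$. The later entries are no larger, because repeating the first entry gives zero first-passage probability. So the rule stops by time $t_j$. Its stopping probability is at least $1-(1-\alpha/4)^J-o(1)$, and $J$ is arbitrary. \qed

\subsection{Proof of Theorem~\ref{thm:max}}

Let $\mathcal E_s:=\sigma(\omega,V_s,V_{s+1},\ldots)$. By Assumption~\ref{ass} and the independence of the data, $U$ and $\omega$, the law of $(Z_m,\ldots,Z_s)$ given $\mathcal E_s$ is $\mu_s(V_s)$. Define
\[
c_s:=\min_{s\le t\le T}b^{(t)}_s,
\]
and let $\theta(s)$ be the smallest $t$ attaining the minimum. The index $\theta(s)$ and the whole boundary $b^{(\theta(s))}$ are $\mathcal E_s$-measurable.

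Let $S$ be the first $s\le T$ with $Z_s>c_s$, or $\infty$ if there is none. The event in the theorem is $\{S\le T\}$. The time $S$ depends on future data, but we never use it as a stopping time.

Suppose that $S=s$. For $u<s$ we have $\theta(s)\ge s>u$, and hence
\[
Z_u\le c_u\le b^{(\theta(s))}_u .
\]
Also $Z_s>c_s=b^{(\theta(s))}_s$. So the trajectory first crosses $b^{(\theta(s))}$ at time $s$. Conditioning on $\mathcal E_s$ gives
\[
P(S=s)\le\E f_s\big(b^{(\theta(s))};V_s\big)\le\E\max_{s\le t\le T}f_s\big(b^{(t)};V_s\big).
\]
Summing over $s$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:valid}}

Fix $s\le t$, and let
\[
E_{s,t}:=\big\{f_s(\hb^{(t)};V_s)>(1-\eps)\alpha_s\big\}.
\]
We first show that $P(E_{s,t})\le2/(K_t+1)$.

For the analysis only, run one more inner layer with the true $V_s$ in place of $V'$, and call its output $c_0$. The entries $\hb^{(t)}_u$ for $u<s$ depend only on $V_t$ and on independent randomness. Given these entries and $V_t$, the true $V_s$ therefore has the same law as each outer draw and is independent of them. Thus $c_0,c_1,\ldots,c_{K_t}$ are conditionally i.i.d., and
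\[
P\big(c_0>\hb^{(t)}_s\big)\le\frac1{K_t+1}.
\]

Now condition on $V_s$ and $\hb^{(t)}$. The number $Y$ of the additional trajectories that first cross $\hb^{(t)}$ at time $s$ is binomial with parameters $n_{s,t}$ and $f_s(\hb^{(t)};V_s)$. Moreover, $c_0>\hb^{(t)}_s$ if and only if $Y\ge r_t$. On $E_{s,t}$, the mean of $Y$ exceeds the integer $r_t$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \citep{kaas1980}. Hence $P(E_{s,t})/2\le1/(K_t+1)$.

Since $f_s\le1$,
\[
\max_{s\le t\le T}f_s(\hb^{(t)};V_s)\le(1-\eps)\alpha_s+\sum_{t=s}^T\mathbf 1_{E_{s,t}} .
\]
Apply Theorem~\ref{thm:max}, with $\omega$ collecting the randomness of the algorithm. This gives
\[
P(\hD\le T)\le(1-\eps)A_T+\sum_{t\le T}\frac{2t}{K_t+1}\le(1-\eps)A_T+\eps A_T=A_T .
\]
The number of sequences simulated at time $t$ is $K_t\sum_{s\le t}(n_{s,t}+1)$, which has the stated order by \eqref{eq:sizes}. \qed

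\subsection{Proof of Theorem~\ref{thm:oracle}}

At time $t$, let $Y_{s,k}$ count the trajectories in the inner sample $(s,k)$ that first cross $b$ at time $s$. The count is taken before any trajectory is discarded.

Suppose that $Y_{s,k}<r_t$ for all $s$ and $k$. We show by induction that $\hb^{(t)}_s\le b_s$. If this holds before $s$, every retained trajectory has stayed at or below $b$ before $s$. Fewer than $r_t$ of them then exceed $b_s$ at time $s$. Thus $c_k\le b_s$ for each $k$, as required.

It remains to bound $\mathbb P(Y_{s,k}\ge r_t)$. Except with probability $\rho_{s,t}(b;v_t(x_{1:t}))$, the outer draw satisfies $f_s(b;V')\le(1-2\eps)\alpha_s$. Given such a draw, $Y_{s,k}$ is binomial with mean
\[
\lambda\le\frac{1-2\eps}{1-\eps}\,r_t+1\le(1-\eps)r_t+1\le(1-\eps/2)r_t ,
\]
because $r_t\ge2/\eps$. Chernoff's bound shows that $Y_{s,k}\ge r_t$ has conditional probability at most
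\[
\exp\Big\{-\frac{(r_t-\lambda)^2}{2r_t}\Big\}\le e^{-\eps^2r_t/8}\le\frac{\delta}{tK_t}.
\]
A union bound over $(s,k)$ proves the inequality. If $D_b=t$ and $\hb^{(t)}_t\le b_t$, then $Z_t>\hb^{(t)}_t$, so $\hD\le t$. \qed

\subsection{Proof of Corollary~\ref{cor:any}}

Put $\gamma_s:=P(D_b=s,\ D'\ne s)$, so that $\sum_{s\le T}\gamma_s=\gamma$. We have
\[
f_s(b;V_s)\le(1-3\eps)\alpha_s+P(D_b=s,\ D'\ne s\mid V_s).
\]
By Markov's inequality,
\[
\E\rho_{s,t}(b;V_t)=P\big(f_s(b;V_s)>(1-2\eps)\alpha_s\big)\le\frac{\gamma_s}{\eps\alpha_s}.
\]
Apply Theorem~\ref{thm:oracle} on each event $\{D_b=t\}$ and sum over $t\le T$. The resulting bound is at most $\delta+\gamma(\eps\underline\alpha_T)^{-1}\sum_{t\le T}K_t$. Finally, $K_t\le3T/(\eps\underline\alpha_T)$. \qed

\subsection{Proof of Theorem~\ref{thm:looks}}

At look $j$, the $N$ trajectories are i.i.d.\ given $V_{t_j}$. By symmetry, the observed one is removed in $(t_{j-1},t_j]$ with probability at most the sum of the increments in that interval. Summing over looks gives validity.

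Fix $j$. Let $L_s$ be the set of trajectories not removed by step $s$, and let $L'_s$ be the set that have not crossed $b$ by time $s$. Both initially contain all $N$ trajectories. Let $q_s=\lfloor N\alpha_s\rfloor$ and $q'_s$ be the numbers they lose at step $s$. We claim that
\begin{equation}\label{eq:contract}
|L_s\triangle L'_s|\le|L_{s-1}\triangle L'_{s-1}|+|q_s-q'_s| .
\end{equation}
Order the trajectories by their values at time $s$, using the random tie-breaking. Then $L_s=L_{s-1}\setminus H$ and $L'_s=L'_{s-1}\setminus H'$ for two upper sets $H,H'$ of this order. These sets are nested, and by symmetry we may assume $H\subseteq H'$. Write $\Gamma:=L_{s-1}\triangle L'_{s-1}$. Then
\[
|L_s\triangle L'_s|=|\Gamma\setminus H'|+|L_{s-1}\cap H'|-q_s
\le|\Gamma\setminus H'|+|\Gamma\cap H'|+q'_s-q_s ,
\]
which proves \eqref{eq:contract}.

Write $f_s=f_s(b;V_s)$. Since $\E f_s=\alpha_s$ and $P(D'=s\mid V_s)\le\alpha_s$,
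\[
\E|f_s-\alpha_s|=2\E(f_s-\alpha_s)_+\le2P(D_b=s,\ D'\ne s).
\]
Given $V_{t_j}$, the count $q'_s$ is binomial with parameters $N$ and $\E[f_s\mid V_{t_j}]$. By Jensen's inequality,
\[
N^{-1}\E|q'_s-q_s|\le\E|f_s-\alpha_s|+\sqrt{\alpha_s/N}+1/N .
\]
Combine these bounds with \eqref{eq:contract} and the symmetry among the trajectories. For any fixed $s\le t_j$, the observed trajectory lies in $L_s\triangle L'_s$ with probability at most $2\gamma+\sqrt{T/N}+T/N$.

If it avoids this set at both $s=t_{j-1}$ and $s=t_j$, then look $j$ signals exactly when $D_b\in(t_{j-1},t_j]$. A union bound over the $J$ looks completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:cusum}}

Call a quantity \emph{negligible} if it is $O(m^{-a})$ for every $a$, with the uniformity stated in the theorem. We couple permuted data with i.i.d.\ data, a strategy used for fixed-sample permutation tests by \citet{chung2013}.

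\emph{Step 1: empirical laws.} Partition the cube into at most $(2m^\kappa)^p$ cells of diameter at most $m^{-\kappa}$. Consider $s\ge m$ points that are either independent or sampled without replacement. By \citet{hoeffding1963}, each cell frequency is within $m^{\kappa-1/2}$ of its mean, except with probability $2\exp(-2m^{2\kappa})$. Couple as much mass as possible within cells. Outside a negligible event, the squared $W_2$ distance between the empirical law and its mean is then at most
\begin{equation}\label{eq:w2}
m^{-2\kappa}+2^pm^{(p+1)\kappa-1/2}=(1+2^p)m^{-2\kappa}.
\end{equation}

\emph{Step 2: coupling the trajectories.} Assume the hypothesis of (i) and fix $s\le t$. By Step 1, all but a negligible fraction of the size-$s$ subsamples of $x_{1:t}$ have an empirical law within $O(m^{-\kappa})$ of $F$. Fix such a subsample $v$, and draw an i.i.d.\ sample of size $s$ from $F$. Match the two samples optimally, and label the pairs $(x'_i,y_i)$. Outside a negligible event, the mean squared distance between matched points is $O(m^{-2\kappa})$.

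Let $\pi$ be an independent uniform permutation of $\{1,\ldots,s\}$. Then $x'_\pi$ has law $R_s(v,\cdot)$, and $y_\pi$ is an i.i.d.\ sample from $F$. Condition on a matching with the above bound. Let $\Delta_i$ be the vectors $\phi(x'_i)-\phi(y_i)$, centered at their average. They have norm at most $2C$ and mean squared norm $O(m^{-2\kappa})$. Centering does not change the differences of the $B_{k,u}$, so \eqref{eq:lip} gives
\[
|h_u(x'_\pi)-h_u(y_\pi)|\le2u^{-1/2}\max_{k\le u}\Big\|\sum_{i=1}^k\Delta_{\pi(i)}\Big\|,\qquad u\le s.
\]

Convex moments of these sums are bounded by those for sampling with replacement. This is Hoeffding's comparison, which extends to vectors as follows. Draw $k$ indices with replacement, and complete the set of distinct indices at random to a $k$-set $I$. The set $I$ is uniform, and the conditional mean of the with-replacement sum given $I$ is $\sum_{i\in I}\Delta_i$. Jensen's inequality now applies.

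For independent centered Hilbert-valued variables $\zeta_i$ and $q\ge2$, Rosenthal's inequality \citep{pinelis1994} states that
\[
\E\Big\|\sum\zeta_i\Big\|^q\le C_q\Big\{\Big(\sum\E\|\zeta_i\|^2\Big)^{q/2}+\sum\E\|\zeta_i\|^q\Big\}.
\]
For $q\ge4$ and $k\le u$, it follows that
\[
\E\Big\|u^{-1/2}\sum_{i=1}^k\Delta_{\pi(i)}\Big\|^q=O\big(m^{-\kappa q}+u^{1-q/2}\big)=O(m^{-\kappa q}).
\]
Put $\eta:=m^{-2\kappa/3}$. Apply Markov's inequality, take a union bound over at most $m^{2C}$ pairs $(k,u)$, and let $q$ be arbitrarily large. Outside a negligible event,
\begin{equation}\label{eq:close}
\max_{u\le s}|h_u(x'_\pi)-h_u(y_\pi)|\le\eta .
\end{equation}

\emph{Step 3: first-passage probabilities.} Fix two trajectories satisfying \eqref{eq:close} and any boundary $b$. Suppose that the noise $\xi$ makes the first trajectory cross $b$ for the first time at $s$. Increase $\xi_0$ by $\eta/\sigma$ and $\xi_s$ by $2\eta/\sigma$. This lowers the perturbation by $\eta$ before time $s$ and raises it by $\eta$ at time $s$. With the shifted noise, the second trajectory also crosses $b$ for the first time at $s$. The shift multiplies the noise density by $e^{-3\eta/\sigma}$. Averaging over the coupling, with $b=b^F$, we obtain
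\[
f_s(b^F;v)\le e^{3\eta/\sigma}(1-3\eps)\alpha_s+\text{a negligible term}.
\]
Since $\eta/\sigma\to0$ and $\alpha_s\ge m^{-C}$, this is at most $(1-2\eps)\alpha_s$ for large $m$. Hence $\rho_{s,t}(b^F;v_t(x_{1:t}))$ is negligible. As $tK_t$ is polynomial in $m$, Theorem~\ref{thm:oracle} proves (i).

\emph{Step 4: parts (ii) and (iii).} For $t\le n$, the mean of $F_t$ is a mixture of $F$ and $G$ with weight $(t-\tau)_+/t\le(n-\tau)_+/n$ on $G$. Its $W_2$ distance from $F$ is therefore at most $m^{-\kappa}$. By \eqref{eq:w2} and a union bound, $W_2(F_t,F)=O(m^{-\kappa})$ for all $t\le n$ outside a negligible event. Condition on the data and the noise, and apply (i) at $t=D_F$, enlarging $C$ if necessary. This proves (ii).

For (iii), take $G=F$. The term $\xi_s$ makes $Z_s$ continuously distributed given the data and the other noise variables. The oracle therefore spends each increment exactly, and $\mathbb P(D_F\le t)=(1-3\eps)A_t$. The lower bound follows from (ii), and the upper bound is Theorem~\ref{thm:valid}. \qed

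\end{document}
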